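# The minimax rate of density deconvolution from repeated measurements with unknown symmetric errors

Claude

*Autonomous unpublished manuscript*

**Abstract:** A random variable is measured $k\ge2$ times on each of $n$ units. The errors have an unknown symmetric distribution whose characteristic function is of order $|u|^{-\alpha}$. If the target density has Sobolev regularity $s\ge\alpha-1/2$, the standard estimator attains the known-error rate. Below this threshold, the optimal order of the mean integrated squared error has been open. We determine it for $s\ge1/4$. For $\alpha>1$ it is $n^{-2s/D}$, where
$$D=4\alpha-\frac{(2\alpha-1)(2\alpha-1-2s)}{\alpha(4\alpha-3)}.$$
This is polynomially slower than the known-error rate and polynomially faster than the rate of the standard estimator. For $\alpha<1$ there is no loss, and for $\alpha=1$ the loss is at most logarithmic. One fully data driven estimator attains all these rates, without a logarithmic price for adaptation.

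**MSC subject classifications:** Primary 62G07; secondary 62C20, 62G20.

**Keywords and phrases:** Adaptive estimation, deconvolution, minimax lower bound, oracle inequality, replicate observations.

**Contents**

1. Introduction
2. Statistical model, estimation procedure and risk bounds
3. Data driven selection and oracle bounds
4. Illustrations
5. Concluding remarks
6. Proofs

## 1. Introduction

This paper determines the price of not knowing the error distribution when it has to be learned from replicates. All random variables are real-valued.

**Model.** For a fixed integer $k\ge2$, one observes
$$Y_{j,p}=X_j+\varepsilon_{j,p},\qquad j=1,\dots,n,\quad p=1,\dots,k. \tag{1}$$
All $X_j$ and $\varepsilon_{j,p}$ are independent. The $X_j$ have density $f$, which is to be estimated. The errors have an unknown density $f_\varepsilon$, symmetric about zero.

For known errors, the theory of optimal rates goes back to [3, 9]. If the characteristic function of the errors is of order $|u|^{-\alpha}$, the optimal mean integrated squared error over a Sobolev ball of regularity $s$ is of order $n^{-2s/(2s+2\alpha+1)}$. The case of unknown errors with a sample of the pure noise is also well understood. See [17, 11] for minimax rates and [6, 12] for adaptation.

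In Model (1), the standard method is due to Delaigle, Hall and Meister [8]. It estimates the squared characteristic function of the errors from the differences $Y_{j,1}-Y_{j,2}$ and plugs the square root into a deconvolution estimator. Spectral cutoff versions are studied in [7] and by Kappus and Mabon [12], who prove oracle bounds for a data driven cutoff. These risk bounds give the known-error rate if $s\ge\alpha-1/2$, and $n^{-s/(2\alpha)}$ otherwise.

Whether this loss belongs to the model or to the method has remained unclear. In [8], a pointwise lower bound for rough targets is announced, and the possibility of better methods is raised. Remark 1 of [12] reports, from a personal communication of Meister, that a loss is unavoidable, and notes that no minimax lower bound has been published.

Other estimators use the joint characteristic function of two replicates through Kotlarski's identity [13], see [15, 5]. Comte and Kappus [5] found that their estimator can be faster than the standard one. However, they require a target characteristic function without zeros whose modulus is decreasing up to a constant, so their bounds do not apply to Sobolev balls. In [2], almost all assumptions on the noise are removed, and the rates are logarithmic.

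We settle the question for $s\ge1/4$, apart from a logarithmic factor when $\alpha=1$ and $s<1/2$. The minimax rate is $n^{-2s/D}$, with
$$D:=\begin{cases}2s+2\alpha+1,&\text{if }\alpha\le1\text{ or }s\ge\alpha-\frac12,\\[1mm] 4\alpha-\dfrac{(2\alpha-1)(2\alpha-1-2s)}{\alpha(4\alpha-3)},&\text{otherwise.}\end{cases} \tag{2}$$
In the second case, $2s+2\alpha+1<D<4\alpha$. The loss below the threshold $\alpha-1/2$ is thus unavoidable for $\alpha>1$ and avoidable for $\alpha<1$. In both cases, the spectral cutoff estimator misses the optimal rate by a power of $n$, whatever its cutoff. The rate is the same for every fixed $k\ge2$.

The upper bound treats the joint characteristic function as a rank one kernel, observed with noise that grows away from the diagonal. The lower bound combines a target with widely separated spectral peaks and an error distribution with a randomly oscillating characteristic function.

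Several ingredients are borrowed. The truncation of denominators follows Neumann [17], the estimation of quadratic functionals by sample splitting follows [1], and the selection on frequency blocks is in the spirit of [4]. We also use the Calderón–Zygmund stopping time, moment matching as in [14], Ingster's $\chi^2$ method [10] and Assouad's lemma [18].

Section 2 introduces the estimators and gives upper and lower risk bounds. Section 3 treats the data driven choice of the parameters and contains the main theorem. Section 4 compares the result with the cutoff estimator and extends it to samples in which only some units are replicated. Section 5 lists what remains open. The proofs are collected in Section 6.

## 2. Statistical model, estimation procedure and risk bounds

### 2.1. Notations

We write $h^*(u)=\int e^{iux}h(x)\,dx$. The norm and scalar product of $\mathbb L^2(\mathbb R)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. For an interval $I$ of length $|I|$, we put $\|h\|_I^2=\int_I|h|^2$. The symbols $\lesssim$ and $\asymp$ hide constants depending only on $k$ and on the parameters $\alpha,A,R,s$ below. Throughout,
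$$a:=f^*,\qquad b:=f_\varepsilon^* .$$

### 2.2. Statistical model and estimators

We work under two assumptions.

**(A1)** $\|f\|_\infty\le R$.

**(A2)** $f_\varepsilon$ is symmetric and, for some $\alpha>1/2$ and all $u$,
$$A^{-1}(1+|u|)^{-\alpha}\le|b(u)|\le A(1+|u|)^{-\alpha}.$$

The decay condition is condition (3.1) of [8]. Under (A2), $b$ is positive and $f_\varepsilon$ is square integrable. Let $\mathcal E(\alpha,A)$ be the class of densities satisfying (A2). Let $\mathcal F(s,R)$ be the class of densities satisfying (A1) and $\int|a(u)|^2(1+u^2)^s\,du\le R^2$.

The estimators use only two replicates. Their joint characteristic function is $\psi(v,t)=a(v+t)b(v)b(t)$. Hence
$$\psi(v,-v)=b(v)^2,\qquad \frac{\psi(v,u-v)}{b(u-v)}=a(u)b(v). \tag{3}$$
The standard method uses the second identity only at $v=u$, and therefore needs $b(u)$ pointwise. We use it for all $v$ in a block around $u$. On this block, we then need only one weighted average of $b^2$.

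Take six disjoint subsamples $\mathcal S_1,\dots,\mathcal S_6$ of $N=\lfloor n/6\rfloor$ units each. Let $\hat q_r(t)$ be the mean of $\cos(t(Y_{j,1}-Y_{j,2}))$ over $\mathcal S_r$. For any subsample $\mathcal S$, let $\hat\psi_{\mathcal S}$ be the empirical version of $\psi$, and set
$$\tilde b(t):=\big(\hat q_1(t)\vee N^{-1/2}\big)^{1/2},\qquad \hat T_{\mathcal S}(u,v):=\frac{\hat\psi_{\mathcal S}(v,u-v)}{\tilde b(u-v)} .$$

Divide $[0,\infty)$ into the bands $B_\nu=[\nu-1,2\nu-1)$, $\nu=1,2,4,\dots$, so that $b\asymp\nu^{-\alpha}$ on $B_\nu$. Fix $\nu\le n$ and powers of two $1\le L\le H=2^d\le\nu$. Cut $B_\nu$ into blocks of length $H$. The *dyadic intervals* of a block $P$ are $P$ itself and the intervals obtained by successive halving, down to length one. On each block we estimate first the direction of $a$ and then its norm.

**Step 1: the direction.** For $0\le j\le d$, let $\omega_j=(1+\min\{j,d-j\})^2$. Take disjoint parts $\mathcal S_{2,j}$ of $\mathcal S_2$ of sizes $n_j=\lfloor N/(4\omega_j)\rfloor$. These are nonempty once $n$ exceeds a universal constant. For a dyadic interval $I$ of length $2^j$, put
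$$W_I(u):=\mathbf 1_I(u)\,\frac1{|I|}\int_I\hat T_{\mathcal S_{2,j}}(u,v)\,dv .$$
If $|I|=1$, let $y_I=W_I$. If $I$ has halves $I'$ and $I''$, let $y_I$ be the orthogonal projection of $W_I$ onto the complex span of $y_{I'}$ and $y_{I''}$. Finally, let $g=y_P/\|y_P\|$, with $g=H^{-1/2}\mathbf 1_P$ if $y_P=0$.

**Step 2: the norm.** Call a dyadic interval $I$ *heavy* if $\|g\|_I^2>|I|/L$. Let $\mathcal P$ be the partition of $P$ into the maximal heavy intervals and the remaining unit intervals. For $I\in\mathcal P$, put $g_I=g\mathbf 1_I/\|g\|_I$, with $0/0=0$. For $v\in I$, define
$$w(v):=\frac{\|g\|_I^2}{|I|},\qquad Z_r(v):=|I|^{-1/2}\int_I\hat T_{\mathcal S_r}(u,v)\,\overline{g_I(u)}\,du,\quad r=3,4.$$
With $\hat Q=\operatorname{Re}\int_PZ_3\overline{Z_4}$ and $\hat S=\int_Pw\,\hat q_5$, the estimator of $a$ on $P$ is
$$\hat a_{L,H}:=\left(\frac{\hat Q_+}{\hat S\vee(NL)^{-1/2}}\right)^{1/2}g. \tag{4}$$

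### 2.3. Upper risk bounds

Let $E_\nu=\|a\|^2_{B_\nu}$ and $\sigma(H)=\sum_{j=0}^d\omega_j2^{(2\alpha-2)j}$. Then
$$1\le\sigma(H)\lesssim\begin{cases}1,&\alpha<1,\\(1+d)^3,&\alpha=1,\\H^{2\alpha-2},&\alpha>1.\end{cases} \tag{5}$$
Define
$$V_\nu(L,H):=\frac{\nu^{2\alpha+1}}n\left(\sigma(H)+\frac{L^{2\alpha-1/2}}H\right),\qquad \eta_\nu(L,H):=\frac1n\left(\frac{\nu^{4\alpha}}L+H^{4\alpha}\right). \tag{6}$$

**Proposition 2.1.** *Under (A1) and (A2), there is a constant $C=C(\alpha,A,R)$ such that*
$$\mathbb E\|\hat a_{L,H}-a\|_{B_\nu}^2\le C\big(V_\nu(L,H)+\eta_\nu(L,H)E_\nu\big).$$

**Remark 1.** For $L=H=1$, this is the familiar bound $\nu^{2\alpha+1}/n+E_\nu\nu^{4\alpha}/n$; compare [12, Proposition 2.1]. Its second term causes the loss in the rate. Averaging divides that term by $L$. The main cost is the factor in parentheses in $V_\nu$, which can be kept bounded if $\alpha<1$.

### 2.4. Lower risk bounds

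The minimax risk is
$$\mathcal R_n:=\inf_{\tilde f}\ \sup_{f\in\mathcal F(s,R),\ f_\varepsilon\in\mathcal E(\alpha,A)}\mathbb E\|\tilde f-f\|^2,$$
where $\tilde f$ ranges over all estimators in Model (1). In all lower bounds we assume that $A\ge A_0(\alpha)$ and $R\ge R_0(s)$, for constants fixed in Section 6.4.

**Theorem 2.2.** *Let $k\ge2$, $\alpha>1/2$ and $s\ge1/4$, and let $D$ be given by (2). There is $c>0$ such that $\mathcal R_n\ge c\,n^{-2s/D}$ for all large $n$.*

**Remark 2.** All densities in the proof of the case $D>2s+2\alpha+1$ are dominated by one rapidly decreasing function, so moment conditions do not improve the rate. They also all give the same distribution of $X+\varepsilon$. The loss therefore persists even if this marginal distribution is known exactly.

## 3. Data driven selection and oracle bounds

On each band we either use one of the estimators (4) or estimate $a$ by zero. Let $\Theta_\nu$ consist of all pairs $(L,H)$ as above and the symbol $0$. Put $\hat a_0=0$, $V_\nu(0)=0$ and $\eta_\nu(0)=1$. The ideal choice minimizes $V_\nu(\theta)+\eta_\nu(\theta)E_\nu$, which involves the unknown quantities $\alpha$ and $E_\nu$. We estimate both from $\mathcal S_6$.

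Let $\hat\jmath$ be the first $j\in\{1,\dots,\lceil\log_2n\rceil\}$ with $\hat q_6(2^j)\le n^{-1/4}$, or the last index if there is none. Put
$$\hat\alpha:=\frac{\log_2n}{8\hat\jmath},\qquad \hat E_\nu:=\nu^{2\hat\alpha}\Big(\|\hat\psi_{\mathcal S_6}(\cdot,0)\|_{B_\nu}-2\sqrt{\nu/N}\Big)_+^2 .$$
Let $\hat V_\nu$ and $\hat\eta_\nu$ be obtained by replacing $\alpha$ with $\hat\alpha$, in $\sigma(H)$ as well. Select
$$\hat\theta_\nu\in\operatorname*{argmin}_{\theta\in\Theta_\nu}\big\{\hat V_\nu(\theta)+\hat\eta_\nu(\theta)\hat E_\nu\big\}. \tag{7}$$

Set $\hat a=\hat a_{\hat\theta_\nu}$ on $B_\nu$ for $\nu\le n$, $\hat a=0$ on the other bands, and $\hat a(-u)=\overline{\hat a(u)}$. The final estimator $\hat f$ is the inverse Fourier transform of $\hat a/(|\hat a|\vee1)$. It depends on none of $s,\alpha,A,R$.

**Theorem 3.1.** *Under (A1) and (A2), there are constants $C$ and $n_*$, depending only on $\alpha,A,R$, such that for $n\ge n_*$,*
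$$\mathbb E\|\hat f-f\|^2\le C\left(\sum_{\nu\le n}\min_{\theta\in\Theta_\nu}\big\{V_\nu(\theta)+\eta_\nu(\theta)E_\nu\big\}+\sum_{\nu>n}E_\nu+\frac1n\right).$$

This bound requires no smoothness of $f$ and no moments. Combined with Theorem 2.2, it yields the main result.

**Theorem 3.2.** *Let $k\ge2$, $\alpha>1/2$ and $s\ge1/4$. Let $A\ge A_0(\alpha)$ and $R\ge R_0(s)$, and let $D$ be given by (2). Unless $\alpha=1$ and $s<1/2$, we have, for all large $n$,*
$$n^{-2s/D}\ \lesssim\ \mathcal R_n\ \le\ \sup_{f\in\mathcal F(s,R),\ f_\varepsilon\in\mathcal E(\alpha,A)}\mathbb E\|\hat f-f\|^2\ \lesssim\ n^{-2s/D}.$$
*If $\alpha=1$ and $s<1/2$, the same holds with an additional factor $(\log n)^3$ in the last bound.*

## 4. Illustrations

### 4.1. Comparison with the spectral cutoff estimator

Let $\hat f_Y^*$ be the empirical characteristic function of the observations $Y_{j,p}$. The estimator of [12] divides $\hat f_Y^*$ by an estimate of $b$ wherever this estimate is at least $n^{-1/4}$, and returns zero elsewhere. It then applies a cutoff and a truncation. Its Fourier transform is therefore bounded in modulus by $n^{1/4}|\hat f_Y^*|$, for any deterministic or random cutoff.

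**Proposition 4.1.** *Let $0<s<\alpha$ and fix any $f_\varepsilon\in\mathcal E(\alpha,A)$. For large $n$, every estimator $\tilde f$ with $|\tilde f^*|\le n^{1/4}|\hat f_Y^*|$ satisfies*
$$\sup_{f\in\mathcal F(s,R)}\mathbb E\|\tilde f-f\|^2\gtrsim n^{-s/(2\alpha)} .$$

The slower rate is thus a property of the cutoff estimator and not of its analysis. The table lists some exponents $x$ in the rate $n^{-x}$. Laplace errors correspond to $\alpha=2$.

| $\alpha$ | $s$ | known errors | unknown errors, minimax | spectral cutoff |
|---|---|---|---|---|
| 9/10 | 1/4 | 5/33 | 5/33 | 5/36 |
| 2 | 1/2 | 1/6 | 5/37 | 1/8 |
| 2 | 1 | 2/7 | 20/77 | 1/4 |
| 2 | 3/2 | 3/8 | 3/8 | 3/8 |

### 4.2. Influence of the number of replicated units

Often only a small part of the sample is replicated, as in [7]. Suppose that $M\le n$ units are measured $k$ times and the others once.

**Theorem 4.2.** *Let $\alpha>1$ and $s\ge1/4$. For all large $M$ and all $n\ge M$, the minimax risk over $\mathcal F(s,R)\times\mathcal E(\alpha,A)$ in this design is of order*
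$$n^{-2s/(2s+2\alpha+1)}+M^{-2s/(D\wedge4\alpha)}+M^{-1}.$$

In particular, if $s\le\alpha-1/2$, no number of unreplicated units improves the rate.

## 5. Concluding remarks

Two questions are left open by Theorem 3.2. The first is the exact logarithmic factor for $\alpha=1$ and $s<1/2$. The second is the range $s<1/4$. For very small $s$, the blocks become so long that $b(u-v)$ in (3) can no longer be estimated accurately enough, and we do not claim that (2) remains the minimax exponent there.

Unlike the oracle bounds of [12], Theorem 3.1 uses the polynomial decay in (A2). The sample splitting is chosen for the proofs, and we have not studied the numerical performance of the estimator.

## 6. Proofs

### 6.1. Preliminaries

If a random vector $\xi$ in $\mathbb R^p$ has a density bounded by $K$, Plancherel's identity gives
$$\mathbb E\Big|\int h(t)e^{it\cdot\xi}\,dt\Big|^2\le(2\pi)^pK\int|h|^2,\qquad h\in\mathbb L^1\cap\mathbb L^2. \tag{8}$$
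Write $(Y_1,Y_2)$ for two replicates of one unit. The densities of $(Y_1,Y_2)$, $Y_1$ and $Y_1-Y_2$ are bounded by $R\|f_\varepsilon\|^2$, $R$ and $\|f_\varepsilon\|^2$ respectively, so (8) applies to each of them. Note also that $(u,v)\mapsto(v,u-v)$ preserves Lebesgue measure.

The first lemma is a variant of the ratio bound in [17].

**Lemma 6.1.** *Let $q,\tau>0$, and let $\hat q$ be real with $\mathbb E(\hat q-q)^4\lesssim\tau^4$. Then $\kappa=(q/(\hat q\vee\tau))^{1/2}$ satisfies*
$$\mathbb E\kappa^4\lesssim1,\qquad \mathbb E(\kappa-1)^2\lesssim1\wedge\frac{\tau^2}{q^2}.$$

*Proof.* If $q\le\tau$, then $\kappa\le1$. Otherwise $\tilde q=\hat q\vee\tau$ satisfies $|\tilde q-q|\le|\hat q-q|$, and
$$|\kappa-1|\le|\kappa^2-1|=\Big|\frac{q-\tilde q}q+\frac{(q-\tilde q)^2}{q\tilde q}\Big|\le\frac{|\hat q-q|}q+\frac{|\hat q-q|^2}{q\tau}.$$
The second moment of the right side is $\lesssim\tau^2/q^2\le1$. ∎

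We apply the lemma to $\kappa(t):=b(t)/\tilde b(t)$. For $\ell\ge1$, put $\Lambda_\ell=\ell^{-1}\int_{-\ell}^\ell(\kappa-1)^2$. Then
$$\mathbb E\Lambda_\ell\lesssim\frac{\ell^{4\alpha}}n,\qquad \mathbb E\int_{-\ell}^\ell\tilde b^{-2}\lesssim\ell^{2\alpha+1},\qquad \mathbb E\int_{-\ell}^\ell\tilde b^{-4}\lesssim\ell^{4\alpha+1}. \tag{9}$$

We use Talagrand's inequality in the following form, see [16, Chapter 5].

**Lemma 6.2.** *Consider a countable class of real functions, bounded in absolute value by $B$ and with variances at most $v^2$. Let $\xi$ be the supremum over this class of the absolute centered empirical means of $N$ i.i.d. observations. For a universal $c>0$ and all $t>0$,*
$$\mathbb P\Big(\xi\ge\tfrac32\mathbb E\xi+t\Big)\le2\exp\Big(-\frac{cNt^2}{v^2+Bt}\Big).$$

The last lemma collects the arithmetic of the exponents.

**Lemma 6.3.** *Let $1/4\le s<\alpha-1/2$. Put $\lambda=4\alpha-D>0$ and $\vartheta=\min\{\frac32,\frac{4\alpha-1}{4\alpha-2}\}$.*

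*(i) We have $\lambda\le(1-\vartheta\lambda)(4\alpha-2s)$. In particular, $\vartheta\lambda<1$.*

*(ii) If $\alpha>1$, then*
$$\vartheta(2\alpha-1)=2\alpha-\tfrac12,\qquad D=2s+2\alpha+1+(2\alpha-2)\vartheta\lambda,\qquad 1-\vartheta\lambda\le2s .$$

*Proof.* If $\alpha\le1$, then $\vartheta=3/2$ and $\lambda=2\alpha-1-2s\le1/2$. Since $4\alpha-2s>2$, (i) follows.

Let $\alpha>1$. Then $\vartheta=(4\alpha-1)/(4\alpha-2)$ and
$$\lambda=\frac{(4\alpha-2)(2\alpha-1-2s)}{2\alpha(4\alpha-3)},\qquad 1-\vartheta\lambda=\frac{2s(4\alpha-1)-1}{2\alpha(4\alpha-3)}.$$
The two identities in (ii) follow by substitution. Claim (i) reads
$$(4\alpha-2)(2\alpha-1-2s)\le(4\alpha-2s)\big(2s(4\alpha-1)-1\big).$$
At $s=1/4$, the two sides are $(4\alpha-2)(2\alpha-\frac32)$ and $(4\alpha-\frac12)(2\alpha-\frac32)$. For $s\le\alpha$, the left side decreases in $s$ and the right side increases. This proves (i).

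With $\alpha=1+t$, the inequality in (ii) reads $2s(1-6t-8t^2)\le1$. It holds because $0<2s<1+2t$. ∎

### 6.2. Proof of the upper risk bound

We prove Proposition 2.1. Fix a block $P$.

• **The direction.** For a dyadic interval $I$ of length $\ell=2^j$, put
$$b_I=\ell^{-1}\int_Ib\asymp\nu^{-\alpha},\qquad \rho_I=\|y_I/b_I-a\|_I .$$
For $j\ge1$, let $\Pi_I$ be the projection defining $y_I$. Its range contains $y_{I'}/b_{I'}+y_{I''}/b_{I''}$, so $\|(1-\Pi_I)(a\mathbf 1_I)\|^2\le\rho_{I'}^2+\rho_{I''}^2$. By Pythagoras' theorem,
$$\rho_I^2\le\rho_{I'}^2+\rho_{I''}^2+b_I^{-2}\|\Pi_I(W_I-b_Ia\mathbf 1_I)\|^2. \tag{10}$$
For $j=0$, the same holds with $\Pi_I$ the identity and without the first two terms. The coefficients of these two terms equal one, so errors are not amplified from one level to the next.

Condition on $\mathcal S_1$ and on the lower levels, which fixes $\Pi_I$. The conditional mean of $W_I$ is
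$$\bar W_I(u)=\mathbf 1_I(u)\,a(u)\,\ell^{-1}\int_Ib(v)\kappa(u-v)\,dv .$$
By the Cauchy–Schwarz inequality, $\|\bar W_I-b_Ia\|_I^2\lesssim\nu^{-2\alpha}\|a\|_I^2\Lambda_\ell$.

For a unit vector $h\in\mathbb L^2(I)$, (8) applied to $(Y_1,Y_2)$ shows that the conditional variance of $\langle W_I,h\rangle$ is
$$\lesssim n_j^{-1}\ell^{-2}\int_{-\ell}^\ell\tilde b^{-2}.$$
For $j\ge1$, the rank of $\Pi_I$ is at most two. For $j=0$, (8) applied to $Y_1-Y_2$ gives the same bound for the variance of each $W_I(u)$. In both cases, (9) yields
$$\mathbb E\|\Pi_I(W_I-\bar W_I)\|^2\lesssim\ell^{2\alpha-1}/n_j .$$
There are $H/\ell$ dyadic intervals of length $\ell$. Iterating (10), we obtain
$$\mathbb E\rho_P^2\lesssim\frac{\nu^{2\alpha}H\sigma(H)}n+\|a\|_P^2\frac{H^{4\alpha}}n. \tag{11}$$
Since $y_P/b_P$ is a nonnegative multiple of $g$, the triangle inequality gives
$$\big\|a-\|a\|_P\,g\big\|_P\le2\rho_P. \tag{12}$$

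• **The partition.** The maximal heavy intervals have total length at most $L$, and $P$ is not heavy. Each member of $\mathcal P$ either is not heavy or has a parent that is not heavy. Consequently,
$$\int_Pw=1,\qquad 0\le w\le\frac2L,\qquad \#\{I\in\mathcal P:|I|=\ell\}\le\frac L\ell\quad\text{for }\ell>1. \tag{13}$$
From now on, $\mathbb E'$ denotes expectation given $\mathcal S_1$ and $\mathcal S_2$. Define an operator $U$ on $\mathbb L^2(P)$ by
$$Uh(v)=|I|^{-1/2}\,b(v)\,\langle h,g_I\rangle,\qquad v\in I\in\mathcal P.$$
Then
$$\|Uh\|\lesssim\nu^{-\alpha}\|h\|,\qquad S:=\|Ug\|^2=\int_Pwb^2\asymp\nu^{-2\alpha}. \tag{14}$$

• **The numerator.** Let $z=\mathbb E'Z_3$. For $v\in I\in\mathcal P$,
$$z(v)=|I|^{-1/2}\,b(v)\int_Ia(u)\kappa(u-v)\overline{g_I(u)}\,du.$$
Hence $\|z-Ua\|^2\lesssim\nu^{-2\alpha}\|a\|_P^2\sum_{\ell\le L}\Lambda_\ell$, where $\ell$ runs over powers of two. By (9),
$$\mathbb E\|z-Ua\|^2\lesssim\nu^{-2\alpha}\|a\|_P^2\,L^{4\alpha}/n. \tag{15}$$

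The variables $\zeta_r=Z_r-z$, $r=3,4$, are conditionally independent and centered, with a common covariance operator $\Gamma$. For $v\in I\in\mathcal P$, put
$$\mu(v)=|I|^{-1}\int_I|g_I(u)|^2\,\tilde b(u-v)^{-2}\,du.$$
Applying (8) to $(Y_1,Y_2)$ and to $Y_2$, we get
$$\mathbb E'|\langle\zeta_r,h\rangle|^2\lesssim\frac1n\int_P\mu|h|^2,\qquad \mathbb E'|\zeta_r(v)|^2\lesssim\frac{\mu(v)}n .$$
Using these two bounds in turn,
$$\|\Gamma\|_{\rm op}^2\le\|\Gamma\|_{\rm HS}^2=\mathbb E'|\langle\zeta_3,\zeta_4\rangle|^2\lesssim n^{-2}\int_P\mu^2.$$
Jensen's inequality gives $\int_I\mu^2\le\ell^{-2}\int_{-\ell}^\ell\tilde b^{-4}$ for $|I|=\ell$. By (9), (13) and $\alpha>1/2$,
$$\mathbb E\int_P\mu^2\lesssim H+\sum_{1<\ell\le L}\frac L\ell\,\ell^{4\alpha-1}\lesssim H+L^{4\alpha-1}.$$

For $r\ge0$ and real $x,y$, one has $|(r^2+rx+y)_+^{1/2}-r|\le|x|+|y|^{1/2}$. Apply this to
$$\hat Q=\|z\|^2+\operatorname{Re}\langle z,\zeta_3+\zeta_4\rangle+\operatorname{Re}\langle\zeta_3,\zeta_4\rangle .$$
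It gives $\mathbb E'(\hat Q_+^{1/2}-\|z\|)^2\lesssim\|\Gamma\|_{\rm op}+\|\Gamma\|_{\rm HS}$. Therefore
$$\mathbb E\big(\hat Q_+^{1/2}-\|z\|\big)^2\lesssim\frac{L^{2\alpha-1/2}+H^{1/2}}n. \tag{16}$$

Put $\tilde r=(\hat Q_+/S)^{1/2}$. Then
$$S^{1/2}\big|\tilde r-\|a\|_P\big|\le\big|\hat Q_+^{1/2}-\|z\|\big|+\|z-Ua\|+\big\|U(a-\|a\|_Pg)\big\| .$$
From (11), (12) and (14)–(16), we conclude that
$$\mathbb E(\tilde r-\|a\|_P)^2\lesssim\frac{\nu^{2\alpha}}n\big(H\sigma(H)+L^{2\alpha-1/2}\big)+\|a\|_P^2\frac{H^{4\alpha}}n. \tag{17}$$

• **The denominator.** Conditionally, $\hat S$ is an average of $N$ i.i.d. variables with mean $S$. By (13) and (8), they are bounded by one and have variance $\lesssim\int w^2\le2/L$. Since $L\le n$,
$$\mathbb E'(\hat S-S)^4\lesssim(NL)^{-2}+N^{-3}L^{-1}\lesssim(NL)^{-2}.$$
By Lemma 6.1, $\kappa_P=\big(S/(\hat S\vee(NL)^{-1/2})\big)^{1/2}$ satisfies
$$\mathbb E'\kappa_P^2\lesssim1,\qquad \mathbb E'(\kappa_P-1)^2\lesssim\frac{\nu^{4\alpha}}{nL}.$$
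On $P$ we have $\hat a_{L,H}=\kappa_P\tilde rg$, and $\kappa_P$ and $\tilde r$ are conditionally independent. With (12), it follows that
$$\mathbb E\|\hat a_{L,H}-a\|_P^2\lesssim\mathbb E(\tilde r-\|a\|_P)^2+\|a\|_P^2\frac{\nu^{4\alpha}}{nL}+\mathbb E\rho_P^2 .$$
Insert (11) and (17), and sum over the $\nu/H$ blocks. ∎

### 6.3. Proof of the oracle bound and of the rates

**Proof of Theorem 3.1.** Let $\mathcal G$ be the event that $|\hat q_6(2^j)-b(2^j)^2|\le n^{-1/4}/2$ for all $1\le j\le\lceil\log_2n\rceil$. Hoeffding's inequality gives $\mathbb P(\mathcal G^c)\lesssim n^{-2}$. We always have $\|\hat f-f\|^2\lesssim n$, so $\mathcal G^c$ contributes $O(1/n)$ to the risk.

On $\mathcal G$ and for large $n$, the index $j=1$ fails the condition defining $\hat\jmath$, and the last index satisfies it. Thus $b(2^{\hat\jmath})^2\le\frac32n^{-1/4}$ and $b(2^{\hat\jmath-1})^2\ge\frac12n^{-1/4}$. It follows that $\hat\jmath=\log_2n/(8\alpha)+O(1)$ and $|\hat\alpha-\alpha|\lesssim1/\log n$. Hence, uniformly in $\nu\le n$ and $\theta$,
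$$\nu^{\hat\alpha}\asymp\nu^\alpha,\qquad\hat V_\nu(\theta)\asymp V_\nu(\theta),\qquad\hat\eta_\nu(\theta)\asymp\eta_\nu(\theta).$$

Put $\xi_\nu=\|\hat\psi_{\mathcal S_6}(\cdot,0)-ab\|_{B_\nu}$ and $\Delta_\nu=\nu^{2\alpha}(\xi_\nu-2\sqrt{\nu/N})_+^2$. Since $E_\nu\asymp\nu^{2\alpha}\|ab\|^2_{B_\nu}$, we have on $\mathcal G$
$$\hat E_\nu\lesssim E_\nu+\Delta_\nu,\qquad E_\nu\lesssim\hat E_\nu+\Delta_\nu+\nu^{2\alpha+1}/n. \tag{18}$$

Fix $\nu$. Let $r(\theta)=V_\nu(\theta)+\eta_\nu(\theta)E_\nu$, with minimizer $\theta^\star$, and let $\hat r$ be the criterion in (7). Comparison with $\theta=0$ shows that $\eta_\nu(\theta^\star)\le1$ and $\hat\eta_\nu(\hat\theta_\nu)\le1$. So (18) gives
$$\hat r(\hat\theta_\nu)\le\hat r(\theta^\star)\lesssim r(\theta^\star)+\Delta_\nu,\qquad r(\hat\theta_\nu)\lesssim\hat r(\hat\theta_\nu)+\Delta_\nu+\nu^{2\alpha+1}/n .$$
If at least one of $\hat\theta_\nu$ and $\theta^\star$ is nonzero, then
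$$\nu^{2\alpha+1}/n\lesssim\hat r(\hat\theta_\nu)\vee\hat r(\theta^\star)=\hat r(\theta^\star).$$
Otherwise $\hat\theta_\nu=\theta^\star$. In both cases, $r(\hat\theta_\nu)\lesssim r(\theta^\star)+\Delta_\nu$ on $\mathcal G$.

The candidate estimators are independent of $\mathcal S_6$, and division by $|\hat a|\vee1$ does not increase the error. By Proposition 2.1 and Plancherel's identity, it remains to show that $\sum_{\nu\le n}\mathbb E\Delta_\nu\lesssim1/n$.

Apply Lemma 6.2 to the functions $y\mapsto\operatorname{Re}\int\overline{h(u)}e^{iuy}\,du$, with $h$ in a countable dense subset of the unit ball of $\mathbb L^2(B_\nu)$. Here $B=\sqrt\nu$, $v^2=2\pi R$ by (8), and $\mathbb E\xi_\nu\le\sqrt{\nu/N}$. Taking $t=x+\frac12\sqrt{\nu/N}$ and integrating over $x>0$ against $2x\,dx$ gives
$$\mathbb E\Delta_\nu\lesssim\nu^{2\alpha}\big(N^{-1}e^{-c\nu}+\nu N^{-2}e^{-c\sqrt N}\big).$$
The sum over $\nu\le n$ is $O(1/n)$. ∎

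**Proof of the upper bound in Theorem 3.2.** Put $m=n^{1/D}$. For $f\in\mathcal F(s,R)$ we have $\sum_\nu\nu^{2s}E_\nu\lesssim1$. Choose $\theta=0$ for $\nu>m$. These bands and the term $1/n$ contribute $O(m^{-2s})$.

If $s\ge\alpha-1/2$, choose $\theta=(1,1)$ for $\nu\le m$. The contribution is
$$\lesssim(m^{2\alpha+1}+1+m^{4\alpha-2s})/n\lesssim m^{-2s}.$$

If $s<\alpha-1/2$, use $\lambda$ and $\vartheta$ from Lemma 6.3 and set
$$L=\text{the largest power of two}\le m^\lambda,\qquad H=\text{the largest power of two}\le L^\vartheta. \tag{19}$$
Then $L\le H\le m$. Choose $\theta=(1,1)$ for $\nu<H$ and $\theta=(L,H)$ for $H\le\nu\le m$. By $n=m^{4\alpha-\lambda}$ and Lemma 6.3(i),
$$\sum_{\nu\le m}\eta_\nu E_\nu\lesssim\frac{m^{4\alpha-2s}}{nL}+\frac{H^{4\alpha-2s}}n\lesssim m^{-2s}.$$
Moreover,
$$\sum_{\nu\le m}V_\nu\lesssim\frac{m^{2\alpha+1}}n\Big(\sigma(H)+\frac{L^{2\alpha-1/2}}H\Big).$$

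For $\alpha\le1$ we have $H\asymp L^{3/2}$. By (5), the factor in parentheses is then $O(1)$ if $\alpha<1$ and $O((\log n)^3)$ if $\alpha=1$. For $\alpha>1$ it is $O(H^{2\alpha-2})$, and $m^{2\alpha+1}H^{2\alpha-2}/n\lesssim m^{-2s}$, both by Lemma 6.3(ii). ∎

### 6.4. Two auxiliary results for the lower bounds

Let $\chi$ be smooth and even, positive on $(-\frac12,\frac12)$ and zero elsewhere. Let $\varphi$ be the probability density proportional to $(\chi^*)^2$. It is even, rapidly decreasing and positive on $[-\pi,\pi]$. Its characteristic function is positive on $(-1,1)$ and zero elsewhere.

We use densities $f=\varphi F$ and $f_\varepsilon=\varphi G$, where
$$F(x)=\sum_{l\in\mathbb Z}F_le^{-ilx},\qquad G(x)=\sum_{j\in\mathbb Z}G_je^{-ijx},\qquad F_0=G_0=1 .$$
Then
$$a(u)=\sum_lF_l\,\varphi^*(u-l),\qquad b(u)=\sum_jG_j\,\varphi^*(u-j). \tag{20}$$

Fix $c_0\in(0,\frac12]$. If $\alpha>1$, take it so small that $\frac75c_0\sum_{j\ne0}(1+|j|)^{-\alpha}\le\frac12$. Call $(F,G)$ *admissible* if

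- $\frac12\le F\le\frac32$ and $\sum_l|F_l|^2(1+l^2)^s\le2$;
- $G\ge\frac12$, and $G_j=c_0(1+|j|)^{-\alpha}z_{|j|}$ for $j\ne0$, with all $z_j\in[\frac15,\frac75]$.

For $\alpha>1$, the condition $G\ge\frac12$ follows from the choice of $c_0$. By (20), there are $R_0(s)$ and $A_0(\alpha)$ such that every admissible pair gives $f\in\mathcal F(s,R_0)$ and $f_\varepsilon\in\mathcal E(\alpha,A_0)$.

Let
$$\Omega=\{\omega=(l,j_1,\dots,j_k)\in\mathbb Z^{k+1}:|l-j_1-\dots-j_k|\le k\}.$$
To an admissible pair we attach the array $\Psi\in\ell^2(\Omega)$ with entries $\Psi_\omega=F_lG_{j_1}\cdots G_{j_k}$. Let $\mathbb P_0$ refer to the case where $X,\varepsilon_1,\dots,\varepsilon_k$ all have density $\varphi$. Write $Y=(X+\varepsilon_p)_{p\le k}$, and let $\mathbb P_0^Y$ be its law in this case.

**Lemma 6.4.** *There is a linear contraction $\mathcal K:\ell^2(\Omega)\to\mathbb L^2(\mathbb P_0^Y)$ such that, for each admissible pair, the law of $Y$ has density $\mathcal K\Psi\ge2^{-k-1}$ with respect to $\mathbb P_0^Y$.*

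*Proof.* The density is $\mathbb E_0[F(X)\prod_pG(\varepsilon_p)\mid Y]$, which is at least $2^{-k-1}$. The variables
$$e_\omega=\exp\Big(-ilX-i\sum_pj_p\varepsilon_p\Big),\qquad\omega\in\mathbb Z^{k+1},$$
are orthonormal under $\mathbb P_0$, since $\varphi^*$ vanishes at the nonzero integers. The coefficients of $F(X)\prod_pG(\varepsilon_p)$ in this system are $F_l\prod_pG_{j_p}$.

Now $\mathbb E_0[e_\omega\mid Y=y]$ is proportional to
$$\int e^{-i(l-\sum_p j_p)x}\,\varphi(x)\prod_p\varphi(y_p-x)\,dx .$$
The product of these $k+1$ densities has a continuous Fourier transform supported in $[-k-1,k+1]$. The integral therefore vanishes for $\omega\notin\Omega$. Take $\mathcal Kc=\mathbb E_0[\sum_{\omega\in\Omega}c_\omega e_\omega\mid Y]$. ∎

**Lemma 6.5.** *Consider a fixed admissible pair with real array $\Psi$, and a random admissible pair, depending on finitely many independent uniform signs $\xi_J$, with array*
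$$\Psi+\sum_J\xi_JT_J+\Xi .$$
*Assume that the $T_J$ are deterministic real arrays with disjoint supports, that $\Xi$ is real, and that*
$$n^2\sum_J\|T_J\|^4\le\delta^2,\qquad n\|\Xi\|^2\le\delta\quad\text{for all values of the signs.}$$
*If $\delta$ is small enough, depending only on $k$, then the law of $n$ units under the fixed pair and the mixture of their laws under the random pair are at total variation distance at most $1/2$.*

*Proof.* On real arrays, define a symmetric operator $\mathcal A$ by
$$\langle c,\mathcal Ac'\rangle=\mathbb E_0\big[\operatorname{Re}(\mathcal Kc)\operatorname{Re}(\mathcal Kc')/\mathcal K\Psi\big].$$
Its norm is at most $2^{k+1}$. Put $W=\sum_J\xi_JT_J$, and let $(W',\Xi')$ be an independent copy of $(W,\Xi)$. The $\chi^2$ divergence of the mixture from the fixed law satisfies
$$1+\chi^2=\mathbb E\big(1+\langle W+\Xi,\mathcal A(W'+\Xi')\rangle\big)^n .$$
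The expression in parentheses is the integral of a nonnegative function. Using $1+x\le e^x$ and Hölder's inequality, we get
$$1+\chi^2\le e^{C\delta}\big(\mathbb Ee^{3n\langle W,\mathcal AW'\rangle}\big)^{1/3}\big(\mathbb Ee^{3n\langle W,\mathcal A\Xi'\rangle}\big)^{2/3}.$$

By $\cosh x\le e^{x^2/2}$ and Bessel's inequality, the last expectation is at most
$$\mathbb E\exp\Big(\tfrac92n^2\max_J\|T_J\|^2\,\|\mathcal A\Xi'\|^2\Big)\le e^{C\delta^2}.$$

For the other expectation, let $\mathbf B$ be the symmetric matrix with entries $3n\langle T_J,\mathcal AT_{J'}\rangle$. Discard any zero $T_J$ and write $t_J=T_J/\|T_J\|$. Since $2\|T_J\|^2\|T_{J'}\|^2\le\|T_J\|^4+\|T_{J'}\|^4$,
$$\|\mathbf B\|_{\rm HS}^2\le9n^2\sum_J\|T_J\|^4\sum_{J'}\langle t_J,\mathcal At_{J'}\rangle^2\le C\delta^2 .$$
Again by $\cosh x\le e^{x^2/2}$, replacing the two sign vectors in turn by standard Gaussian vectors can only increase $\mathbb E\exp(\xi^{\top}\mathbf B\xi')$. For small $\delta$, this expectation is thus at most $\det(1-\mathbf B^2)^{-1/2}\le\exp\|\mathbf B\|^2_{\rm HS}$.

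Hence $\chi^2\le e^{C\delta}-1$. The total variation distance is at most $\frac12\sqrt{\chi^2}$. ∎

We use Assouad's argument in the following form. Let the $\iota_r$, $r\le K$, be independent and uniform on $\{0,1\}$. Suppose that $F=F^\circ+\sum_r\iota_rh_r$, where the $h_r$ are orthogonal in $\mathbb L^2[-\pi,\pi]$ and have common norm $\Delta$. Suppose also that, for each $r$, the laws of the data given $\iota_r=0$ and given $\iota_r=1$ are at total variation distance at most $1/2$. Then
$$\text{every estimator has Bayes risk}\ \gtrsim K\Delta^2. \tag{21}$$
Indeed, $\|\tilde f-f\|^2\gtrsim\|\tilde f/\varphi-F\|^2_{[-\pi,\pi]}$. By the two-point bound, the coordinate of $\tilde f/\varphi-F$ along $h_r/\Delta$ has mean square at least $\Delta^2/16$. Bessel's inequality gives (21).

Finally, put $\gamma(j)=(1+|j|)^{-2\alpha}$. Since $2\alpha>1$, we have $\gamma*\gamma\lesssim\gamma$. Hence, for $1\le p\le k$ and $t\in\mathbb Z$,
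$$|\Psi_\omega|^2\le|F_l|^2\gamma(j_1)\cdots\gamma(j_k),\qquad\sum_{|t-j_1-\dots-j_p|\le k}\gamma(j_1)\cdots\gamma(j_p)\lesssim\gamma(t). \tag{22}$$

### 6.5. Proof of the lower bounds

The main step is the following proposition. Its two scales play the same roles as in the estimator.

**Proposition 6.6.** *Let $\alpha>1$. Let $m$ be an integer, and let $L,H$ be powers of two with*
$$2k\le L\le H\le L^{3/2},\qquad m^{1-2s}/6\le H\le m/4 .$$
*There is $\delta_0>0$, depending only on $\alpha,s,k$, such that*
$$n\,m^{-4\alpha}L+n\,m^{-2s-2\alpha-1}\big(H^{2-2\alpha}+HL^{1/2-2\alpha}\big)\le\delta_0 \tag{23}$$
*implies $\mathcal R_n\gtrsim m^{-2s}$. This remains true if any number of unreplicated units is observed in addition.*

*Proof.*

• **The prior.** Let $K=\lfloor m/(4H)\rfloor$ and $u_r=m+4rH$ for $r=1,\dots,K$. The $r$-th *window* is
$$\mathcal N_r=\{j\in\mathbb Z:|j-u_r|\le H\}\subset(m,3m),$$
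and its *core* is $\{j:|j-u_r|\le L\}$.

The rest of the window consists of the shells $2^qL<|j-u_r|\le2^{q+1}L$, where $q\ge0$ and $2^{q+1}L\le H$. Cut each half of the $q$-th shell into intervals of $\min\{4^q,H/L\}$ integers. This number divides $2^qL$, since $H/L\le L$. Let $\mathcal J_r$ be the resulting family of intervals. Then
$$\#\mathcal J_r\le\sum_q2^{q+1}L\,(4^{-q}+L/H)\le6L .$$

Let $\beta^2=c_1m^{-2s-1}H$, and let the $\iota_r$ be independent and uniform on $\{0,1\}$. Put
$$F(x)=1+2\beta\sum_{r=1}^K\Big(1+\frac{\iota_r}4\Big)\cos(u_rx).$$
To define $G$, set $z_j=1$ except on the windows with $\iota_r=1$. On such a window, take independent uniform signs $\xi_J$ and set
$$z_j=\frac45\ \text{ on the core},\qquad z_j=\frac{4+3\xi_J}5\ \text{ on }J\in\mathcal J_r .$$
These values match two moments at once. For $j\in J$,
$$\tfrac54z_j-1=\tfrac34\,\xi_J,\qquad z_j^2-1=\tfrac{24}{25}\,\xi_J, \tag{24}$$
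and both quantities are centered.

The assumptions give $K^2\beta^2\le c_1$ and $K\beta^2m^{2s}\le c_1$. All pairs $(F,G)$ are therefore admissible if $c_1=c_1(s)\le1$ is small.

By (20), $a$ vanishes except within distance one of $0$ and of the points $\pm u_r$. Switching $\iota_r$ from $0$ to $1$ multiplies $a$ by $5/4$ and $b$ by $4/5$ within distance one of $\pm u_r$. It changes neither function on the rest of the support of $a$. Thus $ab$ is the same for all pairs, and unreplicated units carry no information.

• **Decomposition of the array.** Fix $r$, and condition on all prior variables belonging to the other windows. Write $u,\mathcal N,\mathcal J$ for $u_r,\mathcal N_r,\mathcal J_r$. Let $\Psi$ be the array for $\iota_r=0$ and $\Psi'$ the random array for $\iota_r=1$. Then $\Psi'_\omega=\tau_\omega\Psi_\omega$, where
$$\tau_\omega=(5/4)^{\mathbf 1\{|l|=u\}}\prod_{p:\,|j_p|\in\mathcal N}z_{|j_p|}\lesssim1 .$$
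For $J\in\mathcal J$, define two subsets of $\Omega$:

- $\mathcal U_J$: $|l|=u$, exactly one $|j_p|$ lies in $\mathcal N$, and it lies in $J$;
- $\mathcal V_J$: $l=0$, exactly two of the $|j_p|$ lie in $\mathcal N$, and both lie in $J$.

All these sets are disjoint. By (24),
$$\Psi'-\Psi=\sum_J\xi_JT_J+\Xi,\qquad T_J=\big(\tfrac34\mathbf 1_{\mathcal U_J}+\tfrac{24}{25}\mathbf 1_{\mathcal V_J}\big)\Psi .$$
Here $\Xi=(\tau-1)\Psi$ outside the sets $\mathcal U_J$ and $\mathcal V_J$, and $\Xi=0$ on them.

• **The centered part.** For $J$ in the $q$-th shell, (22) gives
$$\|T_J\|^2\lesssim\sum_{j\in J}\gamma(j)\big(\beta^2\gamma(j-u)+\gamma(j)\big)\lesssim\#J\,\big(\beta^2m^{-2\alpha}(2^qL)^{-2\alpha}+m^{-4\alpha}\big).$$
Use $\#J\le4^q$ for the first term and $\#J\le H/L$ for the second. This yields
$$\sum_J\|T_J\|^4\lesssim\beta^4m^{-4\alpha}L^{1-4\alpha}\sum_q2^{(3-4\alpha)q}+m^{-8\alpha}\frac{H^2}L .$$
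Since $\alpha>1$ and $H^2\le L^3$,
$$\Big(\sum_J\|T_J\|^4\Big)^{1/2}\lesssim\beta^2m^{-2\alpha}L^{1/2-2\alpha}+m^{-4\alpha}L. \tag{25}$$

• **The remainder.** We sum $\Psi_\omega^2$ over the $\omega$ with $\Xi_\omega\ne0$, in three cases. Permuting $j_1,\dots,j_k$ only costs a constant factor.

*(a) $|l|=u_{r'}$ with $r'\ne r$.* Some $|j_p|$ lies in $\mathcal N$. By (22), the contribution is
$$\lesssim\beta^2\sum_{r'\ne r}\sum_{j\in\mathcal N}\gamma(j)\gamma(j-u_{r'})\lesssim\beta^2m^{-2\alpha}H^{1-2\alpha}.$$

*(b) $|l|=u$.* Let $j_1$ have the largest modulus, so that $|j_1|\gtrsim m$. Suppose that $\sum_{p\ge2}|j_p|\le H-k$. Then $|j_1|\in\mathcal N$, and no other $|j_p|$ lies in $\mathcal N$. Either $|j_1|$ is in the core and $\tau_\omega=1$, or $\omega$ lies in some $\mathcal U_J$. Both contradict $\Xi_\omega\neq0$.

Hence $\sum_{p\ge2}|j_p|>H-k\ge H/2$. Given $l,j_2,\dots,j_k$, there are at most $2k+1$ values of $j_1$. The contribution is again $\lesssim\beta^2m^{-2\alpha}H^{1-2\alpha}$.

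*(c) $l=0$.* We may assume that $|j_1|\in\mathcal N$ and that $j_2$ has the largest modulus among the other indices. Then $|j_2|\gtrsim m$. Put $t=k+\sum_{p\ge3}|j_p|$, so that $\big||j_1|-|j_2|\big|\le t$.

Suppose that $|j_1|$ lies in some $J\in\mathcal J$, at distance more than $t$ from both endpoints. Then $|j_2|\in J$. Also $t<H$, so no further $|j_p|$ lies in $\mathcal N$. Thus $\omega\in\mathcal V_J$, a contradiction.

It follows that $|j_1|$ lies in the core or within distance $t$ of one of at most $12L$ endpoints. Given $j_3,\dots,j_k$, this leaves $O(Lt)$ choices of $(j_1,j_2)$. Since $\alpha>1$, we have $\sum_j|j|\gamma(j)<\infty$. The contribution is therefore $\lesssim m^{-4\alpha}L$.

Altogether,
$$\|\Xi\|^2\lesssim\beta^2m^{-2\alpha}H^{1-2\alpha}+m^{-4\alpha}L. \tag{26}$$

• **Conclusion.** By (23), (25) and (26), Lemma 6.5 applies if $\delta_0$ is small. By convexity, its total variation bound survives averaging over the other windows. Now (21) gives $\mathcal R_n\gtrsim K\beta^2\gtrsim m^{-2s}$. ∎

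**Proof of Theorem 2.2.**

• Suppose that $\alpha>1$ and $s<\alpha-1/2$. Take $m=\lceil C_0n^{1/D}\rceil$ and define $L,H$ by (19). Then $m^{\vartheta\lambda}/6\le H\le m^{\vartheta\lambda}$. By Lemma 6.3, the conditions on $L$ and $H$ in Proposition 6.6 hold for large $n$. By the same lemma, each term in (23) is $\lesssim nm^{-D}\le C_0^{-D}$. Taking $C_0$ large proves the claim.

• In the remaining cases, $D=2s+2\alpha+1$, and we use the classical construction with a fixed error density. Take $z_j\equiv1$. The sequence $(1+|j|)^{-\alpha}$ is a gamma mixture of the sequences $e^{-t|j|}$, which are the Fourier coefficients of Poisson kernels. Hence $G\ge1-c_0\ge\frac12$.

Let $h\ne0$ be real, smooth and supported in $(0,2\pi)$, with vanishing moments of orders $0,\dots,\lceil\alpha\rceil$. Then $|h^*(t)|\lesssim|t|^\alpha(1+|t|)^{-1}$. On $[0,2\pi)$, set
$$F(x)=1+c_1m^{-s}\sum_{r=0}^{m-1}\iota_rh(mx-2\pi r),$$
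and extend $F$ periodically. The summands have disjoint supports. For each fixed integer $p\ge0$, the periodic Sobolev norm of order $p$ of $F-1$ is therefore $O(c_1m^{p-s})$. By interpolation, $(F,G)$ is admissible for small $c_1$.

Switching one $\iota_r$ changes $F_l$ by $O(m^{-s-1}|h^*(l/m)|)$. By (22),
$$\|\Psi'-\Psi\|^2\lesssim m^{-2s-2}\sum_l|h^*(l/m)|^2\gamma(l)\lesssim m^{-2s-2\alpha-1}.$$
By Lemma 6.4, the $\chi^2$ divergence for one unit obeys the same bound. For $m=\lceil C_0n^{1/(2s+2\alpha+1)}\rceil$ with $C_0$ large, the total variation distance for $n$ units is at most $1/2$. Then (21) gives
$$\mathcal R_n\gtrsim m\cdot m^{-2s-1}\asymp n^{-2s/(2s+2\alpha+1)}. \tag{27}$$
This argument is valid for all $s>0$ and $\alpha>1/2$. ∎

This also completes the proof of Theorem 3.2.

### 6.6. Proofs for Section 4

**Proof of Proposition 4.1.** Take $m=\lceil C_0n^{1/(4\alpha)}\rceil$, with $C_0$ so large that $n^{1/4}b\le\frac12$ on $I=[m-1,m+1]$. Let $f(x)=\varphi(x)(1+c_1m^{-s}\cos(mx))$, which lies in $\mathcal F(s,R)$ for small $c_1$. On $I$,
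$$|\tilde f^*|\le\tfrac12|a|+n^{1/4}|\hat f_Y^*-ab| .$$
Since $\mathbb E|\hat f_Y^*-ab|^2\le1/n$ and $s<\alpha$,
$$\mathbb E\|\tilde f^*-a\|_I\ge\tfrac12\|a\|_I-\sqrt2\,n^{-1/4}\gtrsim n^{-s/(4\alpha)}$$
for large $n$. Jensen's inequality and Plancherel's identity conclude the proof. ∎

**Proof of Theorem 4.2.**

• **Upper bound.** If $s<\alpha-1/2$, then $D<4\alpha$, and we apply Theorem 3.2 to the $M$ replicated units.

Otherwise $D\ge4\alpha$, and the standard method suffices. Compute $\tilde b$ from $\lfloor M/2\rfloor$ replicated units, and $\hat f_Y^*$ from the first measurements of all the other units. Lemma 6.1 gives
$$\mathbb E|\hat f_Y^*/\tilde b-a|^2\lesssim n^{-1}b^{-2}+|a|^2\big(1\wedge M^{-1}b^{-4}\big).$$
Cut off at $|u|\le n^{1/(2s+2\alpha+1)}$. The squared bias and the integral of the first term are $O(n^{-2s/(2s+2\alpha+1)})$. The integral of the second term is
$$\lesssim\sup_{x\ge1}x^{-2s}\big(1\wedge x^{4\alpha}/M\big)\le M^{-s/(2\alpha)}+M^{-1}.$$

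• **Lower bound.** The first term follows from (27), since full replication is more informative.

For the second term, apply Proposition 6.6 with $M$ in place of $n$. If $s<\alpha-1/2$, use the parameters from the proof of Theorem 2.2. Otherwise $s>1/2$ and $2s+2\alpha+1\ge4\alpha$. In this case take $m=\lceil C_0M^{1/(4\alpha)}\rceil$, and let $L=H\ge2k$ be a fixed power of two.

For the third term, start from $F(x)=1+c_1\cos(3x)$ with $c_1$ small, and $z_j\equiv1$. Multiply $F_{\pm3}$ by $1+\delta$ and divide $z_2,z_3,z_4$ by $1+\delta$. By (20), $ab$ is unchanged. The array moves by $O(\delta)$ in $\ell^2(\Omega)$, while $f$ moves by a distance of order $\delta$. Take $\delta=cM^{-1/2}$ with $c$ small. Lemma 6.4 and (21) with $K=1$ give the lower bound $M^{-1}$. ∎
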